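# Optimal Linear Rates to Nondegenerate Minima in Decentralized Optimization with Per-Iteration Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Başar proposed an algorithm for decentralized nonconvex optimization that converges exactly while each iteration, taken by itself, is differentially private. We determine how fast convergence can be under such a guarantee, for smooth objectives on $\mathbb R^d$ that have a local minimizer with positive definite Hessian. Suppose each message is a Gaussian mechanism whose sensitivity is at most $\mu$ times the noise standard deviation. The worst-case mean-square error of their algorithm after $k$ iterations is at least of order $1/k$. We prove that the error can decay exponentially. The optimal mean-square exponent is exactly $\mu^2/(2(d+2))$ when $d\ge6$, and the optimal almost-sure exponent is $\mu^2/(4d)$ in every dimension. For pure $\epsilon$-differential privacy, we find the exact almost-sure exponent for all $d$ and $\epsilon$, and the exact mean-square exponent for $d\ge8$ and $\epsilon\le1$. The lower bounds hold for all algorithms with these guarantees. The algorithm that approaches them avoids saddle points and maxima. It uses relaying, public randomness and messages that may have more than $d$ entries, and its guarantee is asymptotic in $k$.

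## 1 Introduction

Many tasks in cooperative control, sensing and learning ask $m$ networked agents to solve

$$\min_{\theta\in\mathbb R^d}F(\theta)=\frac1m\sum_{i=1}^m f_i(\theta),\tag{1}$$

where $f_i$ is built from sensitive data held by agent $i$. Differential privacy is the usual way to limit what the exchanged messages disclose. A fixed privacy budget for the whole run generally leaves a residual error [2, 3]. For nonconvex problems, gradient differences reduce this error, with bounds that are polynomial in the budget [4, 5, 6].

Wang and Başar [1] instead require each iteration to be private. They add Gaussian noise of constant variance to the gradients and use diminishing stepsizes to obtain exact convergence and saddle avoidance. The noise is removed by averaging, so their mean-square error cannot in general decay faster than $1/k$ (Remark 2). We ask how much of this slowness is forced by the privacy requirement.

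Faster convergence is plausible. Private estimators gain accuracy by repeatedly shrinking the range of the data [7], and quantized gradient methods converge linearly with finitely many bits per round [8, 9]. Moreover, a privacy mechanism is a noisy channel whose output the sender can see. Over channels with feedback, posterior matching resolves a parameter at the rate of the capacity [10, 11], and noisy bisection has exponentially small expected error [12].

The exact mean-square exponent is a harder question, because it is governed by rare runs in which the noise misleads the receiver. Linear feedback schemes [13] do not apply, since their sensitivity grows without bound. Moments of the error are tied to the reliability of communication with delay [14]. For that problem, Sahai [15] attains the natural bound, given by Gallager's function [16], over erasure channels and channels with positive zero-error feedback capacity. For general channels, he reserves a fraction of the time for control messages and obtains a smaller exponent. Gaussian and purely private mechanisms have no zero-error capacity, so they fall in this last case.

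In this paper, we remove that loss in the range of parameters that corresponds to moderate and high dimension. Our contributions are as follows: 1) we construct a decentralized algorithm that is private at each iteration and converges linearly to a strict local minimizer, provided that $F$ has a nondegenerate one; 2) we bound the convergence exponents of every algorithm whose messages are Gaussian mechanisms or are purely private; 3) we show that the bounds meet for almost-sure convergence in all dimensions, and for the $p$th moment when $d\ge3p$ (Gaussian noise) or when $d\ge4p$ and $\epsilon\le1$ (pure privacy). The optimal exponents do not depend on the number of agents, the number of samples, the graph or the condition number. To our knowledge, the exact moment exponent is new even for estimating a single vector under these constraints.

Several ingredients are classical. The lower bounds adapt arguments of Arıkan [17] and Arimoto [18], and the extremal role of two-valued likelihoods in pure privacy is known [19]. Backtracking comes from noisy search [20], and reserving a codeword to report errors comes from feedback coding [21, 22]. The main new step is a rule for resuming a retracted decision, with a potential function showing that corrections cost nothing in the exponent.

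Sec. 2 formulates the problem and Sec. 3 gives the algorithm. Sec. 4 analyzes its convergence. Sec. 5 proves the limits imposed by privacy and matches them. Sec. 6 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\omega_d$ is the volume of the unit ball of $\mathbb R^d$. A bar denotes the average over agents. We write $\mathrm{clip}(v,a)$ for the projection of $v$ onto the ball of radius $a$ about the origin.

## 2 Problem Formulation

### 2.1 Objective functions

Agent $i$ holds samples $\mathbb D_i=(s_{i,1},\dots,s_{i,n_i})$, and $f_i(\theta)=n_i^{-1}\sum_j\ell_i(\theta,s_{i,j})$. Our first assumption collects those of [1].

**Assumption 1.** Each $\ell_i(\cdot,s)$ is coercive. Its gradient is bounded by $G$ and is $\nu$-Lipschitz, and its Hessian is $\rho$-Lipschitz. In addition, $\|\nabla\ell_i(\theta,s)-\nabla\ell_i(\theta,s')\|_1\le\nu\|s-s'\|_1$, and all saddle points of $F$ are strict.

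We add a condition that is customary for linear convergence but is not made in [1].

**Assumption 2.** $F$ has a stationary point at which its Hessian is positive definite.

### 2.2 Interaction topology

**Assumption 3.** There are $m\ge2$ agents on a known connected undirected graph of diameter $D$.

The *history* consists of all earlier messages and public coins. At each iteration, the agents independently release one new message each, with a law determined by the history and the sender's data. They may also forward anything they have received, which adds nothing to the history. After iteration $k$, agent $i$ holds an estimate $x_i^k$ that is a function of the history and $\mathbb D_i$.

Our lower bounds let every agent use the entire history. Our algorithm uses only what has been delivered over the graph.

### 2.3 Privacy preservation at each iteration

The adversary sees the history and may know the data of all other agents. This covers both the eavesdropping and the honest-but-curious attacks of [1]. Two data sets of an agent are *adjacent* if they differ in one sample, by at most $1$ in $\ell_1$ norm.

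**Definition 1.** An algorithm is *$\mu$-Gaussian* if (a) below holds for every agent, iteration and history. It is *$\epsilon$-private* if (b) does.

(a) The new message is $v(\mathbb D_i)+\mathcal N(0,\sigma^2I_N)$, where $\|v(\mathbb D_i)-v(\mathbb D_i')\|\le\mu\sigma$ for adjacent data. The map $v$ and the numbers $\sigma,N$ may depend on the history.

(b) For adjacent data, the probabilities that the new message lies in any given set differ by a factor of at most $e^\epsilon$.

In Algorithm 2 of [1], the state is determined by earlier messages, and the stepsize multiplies the sensitivity and the noise alike. With public initial states and gradient noise of standard deviation $\sigma$, that algorithm is $\mu$-Gaussian for $\mu=\nu/(\sigma\min_i n_i)$.

Every $\mu$-Gaussian iteration is $(\epsilon,\delta)$-differentially private when $\mu\sqrt{2\ln(1.25/\delta)}<\epsilon<1$ [23]. A single $(\epsilon,\delta)$ requirement with $\delta>0$ would not limit the almost-sure rate at all, since an agent could publish its data with probability $\delta$ at each iteration.

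**Definition 2.** Fix a privacy requirement and $p>0$. Let $E_p$ be the supremum of the numbers $E$ for which some algorithm meeting the requirement has the following property: every problem satisfying Assumptions 1 and 2 has a local minimizer $\theta^*$ such that

$$\limsup_{k\to\infty}\frac1k\ln\mathbb E\|x_i^k-\theta^*\|^p\le-E\quad\text{for all }i.$$

Define $E_{\rm as}$ in the same way, requiring instead that $\limsup_k k^{-1}\ln\|x_i^k-\theta^*\|\le-E$ almost surely.

## 3 The proposed decentralized algorithm

The design has two layers. Algorithm 1 assumes that, in every round, each agent can announce one of $M$ symbols to the network without error. Algorithm 2 simulates it with private messages.

Fix an integer $q\ge4$, and put $M=q^d$ and $\kappa=2/q$. A *candidate* is a tuple $(z,\gamma,R,(H_i,b_i)_{i\le m})$ with rational entries. Here $z$ and $b_i$ are $d$-vectors, $\gamma,R>0$, the $H_i$ are symmetric matrices, $\bar H\succeq\gamma I$ and $\bar b=0$. Put $\Delta_l=\kappa^l\gamma R/(2\sqrt d)$. Agent $i$ *accepts* the candidate if

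$$\|\nabla f_i(z)-b_i\|_\infty\le\Delta_0,\qquad \|\nabla^2f_i(z)-H_i\|+\rho R\le\frac{\gamma}{q\sqrt d}.\tag{2}$$

---

**Algorithm 1: Optimization with error-free symbols**

1. *Search.* Go through a fixed enumeration of the candidates, one per round. Symbol 1 means acceptance, and any other symbol means rejection. Stop when all agents accept. Set $z_0=z$, $b_{i,0}=b_i$ and $g_i(\theta)=\nabla f_i(\theta)-H_i(\theta-z)$.
2. *Refinement.* For $l=0,1,\dots$, use one round as follows.
   - (a) Split the cube with center $b_{i,l}$ and half-width $\Delta_l$ into $q^d$ equal subcubes. Agent $i$ announces the first one that contains $g_i(z_l)$, or symbol 1 if none does.
   - (b) Let $b_{i,l+1}$ be the center of the announced subcube, and set $z_{l+1}=z-\bar H^{-1}\bar b_{l+1}$.

---

Number all rounds $j=0,1,\dots$. The estimate $\hat\theta_j$ after $j$ rounds is $0$ until a candidate is accepted, and is the current $z_l$ afterwards. Symbols and estimates are defined for every sequence of past symbols, including erroneous ones. We write $a^*_{j,i}$ for the symbol of agent $i$ in round $j$ of the correct execution.

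For the second layer, let $W(y|x)>0$ be a channel with finite alphabets. It represents the privacy mechanism and is chosen in Sec. 5. Let $\pi$ be a law on its inputs and $Q$ the resulting output law. Write $W_T$ and $Q_T$ for their $T$-fold products.

The agents keep a common table with one *slot* $(j,i)$ for each round $j$ and agent $i$. A slot has positive weights $w(1),\dots,w(M)$ and is either open or closed. A closed slot also has a recorded symbol and an alarm level $A$. A slot is *blank* if it is open and all its weights equal 1. Initially all slots are blank.

Agent $i$ *disputes* its closed slot $(j,i)$ if the recorded symbol differs from the one that Algorithm 1 prescribes, given the symbols recorded for earlier rounds.

---

**Algorithm 2: Optimization with per-iteration privacy**

Parameters: $q$, $W$, $\pi$, $T$, $\alpha\in(0,1)$ and thresholds $P,B>1$.

Repeat the following *frame* of $T+D$ iterations. Let $J$ be the first round with an open slot.

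1. The *labels* of agent $i$ are the $M$ symbols, one alarm for each of its closed slots, and "idle". Public coins give every label of every agent a fresh independent codeword $X\sim\pi^{\otimes T}$.
2. If agent $i$ disputes a slot, it selects the alarm of the earliest such slot. Otherwise it selects its prescribed symbol if $(J,i)$ is open, and "idle" if not. It passes the selected codeword through $W$, releasing one output per iteration. The output word $Y_i$ is relayed to all agents in $D$ further iterations.
3. If $(J,i)$ is open, multiply each of its weights $w(a)$ by $W_T(Y_i|X_a)^\alpha$. For every closed slot of agent $i$, multiply $A$ by $W_T(Y_i|X)/Q_T(Y_i)$, where $X$ is the codeword of that slot's alarm.
4. If an open slot has a symbol $a$ with $w(a)\ge P\sum_{a'\ne a}w(a')$, close it, record $a$ and set $A=1$. Then reset $w(a)$ to $\sum_{a'\ne a}w(a')$.
5. If some closed slot has $A\ge B$, take the earliest round that contains one. Reopen all such slots of that round, keeping their weights. Make all slots of later rounds blank.

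At iteration $k$, take the table after the last completed frame, with its value of $J$. Compute the estimates $\tilde\theta_0,\dots,\tilde\theta_J$ of Algorithm 1 from the recorded symbols. Every agent outputs

$$x^k=\sum_{j<J}\mathrm{clip}\big(\tilde\theta_{j+1}-\tilde\theta_j,\;k\kappa^j\big).\tag{3}$$

---

No transmission time is reserved for alarms. A reopened slot also retains the evidence collected about the other symbols. Both features are used to obtain the exact exponent.

## 4 Convergence Analysis

### 4.1 Avoidance of saddle points and maxima

**Theorem 1.** Under Assumptions 1 and 2, the correct execution of Algorithm 1 converges to a point $\theta^*$ with $\nabla F(\theta^*)=0$ and $\nabla^2F(\theta^*)\succ0$. There is a finite $K$, depending on the problem and on $q$, such that $\|\hat\theta_{j+1}-\hat\theta_j\|\le K\kappa^j$ for all $j$.

*Proof:* Let $\theta^\circ$ be the point in Assumption 2. Choose a positive rational $\gamma<\frac12\lambda_{\min}(\nabla^2F(\theta^\circ))$, and then a positive rational $R$ with $\rho R\le\gamma/(2q\sqrt d)$. Take rational $z,H_i,b_i$ sufficiently close to $\theta^\circ,\nabla^2f_i(\theta^\circ),\nabla f_i(\theta^\circ)$, with $\bar b=0$. All agents accept this candidate, so the search ends after finitely many rounds.

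Consider the candidate at which it ends. By (2), each $g_i$ is Lipschitz with constant $\gamma/(q\sqrt d)$ on the ball of radius $R$ about $z$. We show by induction that $z_l$ lies in this ball and that

$$\|g_i(z_l)-b_{i,l}\|_\infty\le\Delta_l.\tag{4}$$

The case $l=0$ follows from (2). Since $\|b_{i,l+1}-b_{i,l}\|_\infty\le\Delta_l$, we have

$$\|z_{l+1}-z_l\|\le\sqrt d\,\Delta_l/\gamma=R\kappa^l/2.$$

These bounds sum to at most $R$, so $z_{l+1}$ is in the ball. The announced subcube has half-width $\Delta_l/q$, and hence

$$\|g_i(z_{l+1})-b_{i,l+1}\|_\infty\le\frac{\gamma}{q\sqrt d}\cdot\frac{\sqrt d\,\Delta_l}{\gamma}+\frac{\Delta_l}q=\Delta_{l+1}.$$

This completes the induction. It also shows that $K$ exists and that $z_l$ has a limit $\theta^*$ in the ball.

By (4), $\bar g(\theta^*)=\lim_l\bar b_l=-\bar H(\theta^*-z)$, which means that $\nabla F(\theta^*)=0$. Finally, (2) gives $\nabla^2F(\theta^*)\succeq(1-1/q)\gamma I$. ∎

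### 4.2 Progress of the private simulation

Fix $0<p\le d$, and set

$$r=\frac pd,\qquad\alpha=\frac1{1+r}=\frac d{d+p}.$$

Two quantities describe the channel:

$$\beta=\sum_y\Big(\sum_x\pi(x)W(y|x)^\alpha\Big)^{1/\alpha},\qquad h(\lambda)=\sum_{x,y}\pi(x)W(y|x)^\lambda Q(y)^{1-\lambda}.\tag{5}$$

Both are at most 1 for $\lambda\in(0,1)$, by Jensen's inequality. The number $-\ln\beta$ is Gallager's function at $r$.

Fix $\lambda\in(1/2,1)$. Put $b=\max\{\beta,h(\lambda)\}$ and $\Gamma=\max_{x,x',y}W_T(y|x)/W_T(y|x')$. Choose the thresholds so that

$$B^\lambda=(P\Gamma)^r,\qquad(B\Gamma)^{1-\lambda}\le(P/2)^r.\tag{6}$$

With $B$ defined by the equality, the inequality holds for all large $P$, because $(1-\lambda)/\lambda<1$. The thresholds do not depend on $q$.

After $t$ frames, let $j_t$ be the first round that contains an open slot or a slot whose recorded symbol differs from $a^*_{j,i}$. Thus the first $j_t$ rounds have been simulated correctly.

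**Lemma 1.** With $\xi=b^T/(mM^rP^r)$, we have $\mathbb E\,\xi^{j_t}\le mM^rP^r(2b^T)^t$.

*Proof:* For a slot in a round $j\le j_t$, with correct symbol $a^*$, let

$$U=\Big(\sum_{a\ne a^*}\frac{w(a)}{w(a^*)}\Big)^r.$$

Define its *value* by

$$V=\begin{cases}U&\text{if it is open,}\\ U\,(A/B)^\lambda&\text{if it is closed and correct,}\\ U\,(B\Gamma/A)^{1-\lambda}&\text{if it is closed and wrong.}\end{cases}$$

The potential is $\Phi_t=\sum_{j\le j_t}\xi^j\sum_iV_{j,i}$. We proceed in four steps.

*Step 1: a lower bound on the potential.* Between frames, no open slot meets the closing condition. This includes reopened slots, because of the reset in line 4. An open slot therefore has $U>P^{-r}$. A closed wrong slot has $U\ge1$, again by the reset, and has $A<B$. Round $j_t$ contains a slot of one of these two kinds, so

$$\Phi_t\ge P^{-r}\xi^{j_t}.\tag{7}$$

*Step 2: line 3 contracts each value.* Condition on the state at the start of a frame. In rounds $j\le j_t$, a slot is disputed exactly when it is closed and wrong. There are three cases.

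- *Open slot.* It lies in round $J=j_t$, so its owner disputes nothing and selects $a^*$. The other codewords are independent of $(X_{a^*},Y)$. Average over them by Jensen's inequality, using $r\le1$. Since $1-\alpha r=\alpha$, the expected value is multiplied by at most
$$\sum_{x,y}\pi^{\otimes T}(x)\,W_T(y|x)^{1-\alpha r}\Big(\sum_{x'}\pi^{\otimes T}(x')\,W_T(y|x')^\alpha\Big)^r=\beta^T.$$
- *Closed correct slot.* Its alarm is not selected, so its codeword $X$ is independent of $Y\sim Q_T$. The factor is $\mathbb E\,(W_T(Y|X)/Q_T(Y))^\lambda=h(\lambda)^T$.
- *Closed wrong slot.* It is its owner's earliest disputed slot, so its alarm is selected. The factor is $\mathbb E\,(Q_T(Y)/W_T(Y|X))^{1-\lambda}=h(\lambda)^T$.

*Step 3: closing and reopening do not increase a value.* There are four transitions.

- *Closing on $a^*$.* By Step 1 and the definition of $\Gamma$, the value just before closing is at least $(P\Gamma)^{-r}$. The reset makes $U=1$, so the new value is $B^{-\lambda}=(P\Gamma)^{-r}$.
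- *Closing on $a\ne a^*$.* Let $S=\sum_{a'\ne a}w(a')$. The total weight of the wrong symbols is at least $PS$ before the reset and at most $2S$ after it, while $w(a^*)$ is unchanged. By (6), the value is multiplied by at most $(2/P)^r(B\Gamma)^{1-\lambda}\le1$.
- *Reopening a correct slot.* Here $A\ge B$, so the old value is at least the new value $U$.
- *Reopening a wrong slot.* Here $A<B\Gamma$, so the same conclusion holds.

*Step 4: changes of $j_t$.* If line 5 reopens a slot of round $j$, then $j_{t+1}\le j$. Slots made blank by that line therefore do not appear in $\Phi_{t+1}$.

Suppose $j_{t+1}>j_t$. A closed wrong slot cannot become closed and correct within one frame, so round $j_t$ had an open slot at the start of the frame. All later rounds were then blank, and they still are. Hence $j_{t+1}=j_t+1$. By (7), the new terms of the potential total at most

$$mM^r\xi^{j_t+1}\le mM^rP^r\xi\,\Phi_t=b^T\Phi_t.$$

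Steps 2–4 show that the conditional expectation of $\Phi_{t+1}$ is at most $2b^T\Phi_t$. The lemma follows from $\Phi_0\le mM^r$ and (7). ∎

### 4.3 Rate of convergence

**Theorem 2.** Let Assumption 3 hold, and fix $W$, $\pi$, $0<p\le d$ and $\eta>0$. The parameters of Algorithm 2 can be chosen so that, for every problem satisfying Assumptions 1 and 2,

$$\limsup_{k\to\infty}\frac1k\ln\mathbb E\|x^k-\theta^*\|^p\le\ln\max\{\beta,h(1/2)\}+\eta,$$

where $\theta^*$ is the strict local minimizer of Theorem 1.

*Proof:* Let $k\ge K$ and $t=\lfloor k/(T+D)\rfloor$. The first $j_t$ increments in (3) are correct and are unchanged by clipping. Every later increment, in (3) or in the correct execution, has norm at most $k\kappa^j$. Hence

$$\|x^k-\theta^*\|\le2k\sum_{j\ge j_t}\kappa^j\le4k\kappa^{j_t}.\tag{8}$$

Since $M^r=q^p$, we can write $\kappa^p=\xi^\zeta$ with

$$\zeta=\frac{p\ln(q/2)}{p\ln q+\ln(mP^r/b^T)}\in(0,1).$$

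Jensen's inequality gives $\mathbb E\,\kappa^{pj_t}\le(\mathbb E\,\xi^{j_t})^\zeta$. By Lemma 1, the limit superior in the theorem is at most

$$\zeta\,\frac{T\ln b+\ln2}{T+D}.$$

Choose $\lambda$ close to $1/2$, then $T$ large, and then $P$ and $B$ by (6). Finally take $q$ large, so that $\zeta$ is close to 1. ∎

**Remark 1.** The exhaustive search in Algorithm 1 can make $K$ very large, and we make no claim about the transient. Any finite procedure that produces an accepted candidate can replace it without changing the exponent.

## 5 Privacy Analysis

We now bound what any private algorithm can achieve, and then choose $W$ to meet the bound. Both steps use the following pairs of laws:

- In the Gaussian case, $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(\mu/\sqrt2,1)$.
- In the pure case, $P_0=\mathrm{Bernoulli}(u)$ and $P_1=\mathrm{Bernoulli}\big(ue^\epsilon/(1-u+ue^\epsilon)\big)$, where $u\in[0,1]$.

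Let $L=dP_1/dP_0$ and $\chi(\lambda)=\mathbb E_{P_0}L^\lambda$. In the two cases,

$$\chi(\lambda)=e^{\lambda(\lambda-1)\mu^2/4},\qquad\chi_u(\lambda)=\frac{1-u+ue^{\lambda\epsilon}}{(1-u+ue^\epsilon)^\lambda}.$$

For $\alpha>0$ with $\alpha\ne1$, define, respectively,

$$C_\alpha=\frac{\alpha\mu^2}4,\qquad C_\alpha=\max_{0\le u\le1}\frac{\ln\chi_u(\alpha)}{\alpha-1}.\tag{9}$$

Both extend continuously to $\alpha=1$. In the pure case, put $Z=1-u+ue^\epsilon$ and $\psi=\epsilon/(1-e^{-\epsilon})$. Then $\chi_u'(1)=\psi(1-1/Z)-\ln Z$, which is largest at $Z=\psi$. Thus $C_1=\psi-1-\ln\psi$.

### 5.1 Limits for all private algorithms

**Lemma 2.** Fix a history. Let $w_s$ be the densities of an agent's next message over a family of pairwise adjacent data sets, indexed by $s$. For a probability law $\varpi$ on $s$, put

$$I=\int\Big(\int w_s(y)^\alpha\,\varpi(ds)\Big)^{1/\alpha}dy.$$

Then $I\ge e^{(1-1/\alpha)C_\alpha}$ if $\alpha<1$, and $I\le e^{(1-1/\alpha)C_\alpha}$ if $\alpha>1$.

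*Proof:* For any probability density $Q$ equivalent to the $w_s$, we have $I=\mathbb E_Q\big[(\mathbb E_\varpi(w_s/Q)^\alpha)^{1/\alpha}\big]$. We treat $\alpha<1$. For $\alpha>1$, each inequality below that bounds a moment is reversed.

In the Gaussian case, rescale so that $\sigma=1$. The means $v_s$ form a set of diameter at most $\mu$. By Jung's theorem, they lie within distance $\mu/\sqrt2$ of some point $v$. Take $Q=\mathcal N(v,I_N)$. Jensen's inequality gives

$$I\ge\Big(\mathbb E_\varpi\,e^{\alpha(\alpha-1)\|v_s-v\|^2/2}\Big)^{1/\alpha}\ge e^{(\alpha-1)\mu^2/4}.$$

In the pure case, take $Q=\mathbb E_\varpi w_s$. For almost every $y$, the ratio $w_s(y)/Q(y)$ has $\varpi$-mean 1 and lies $\varpi$-almost surely in an interval $[a,e^\epsilon a]$. By concavity, its $\alpha$th moment is at least that of the law on the two endpoints with mean 1. The latter moment is $\chi_u(\alpha)$ for some $u$, and $\chi_u(\alpha)\ge e^{(\alpha-1)C_\alpha}$. ∎

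For the hard problems, give every agent the loss

$$\ell(\theta,s)=c\Big(\sqrt{1+\|\theta\|^2}-s^T\theta\Big),\qquad s\in\mathbb S=\{s\in\mathbb R^d:\|s\|_1\le1/2\}.\tag{10}$$

Let the first sample of agent 1 be $s$, and let all other samples be zero. These data sets are pairwise adjacent. Assumptions 1 and 2 hold if $c>0$ is small enough in terms of $G,\nu,\rho$.

The only stationary point $\theta^*(s)$ solves $\theta/\sqrt{1+\|\theta\|^2}=s/(mn_1)$. The left side is 1-Lipschitz in $\theta$. Applying this map to the estimate of agent 2 and multiplying by $mn_1$ therefore gives a function $\hat s^k$ of the history with

$$\|\hat s^k-s\|\le mn_1\|x_2^k-\theta^*(s)\|.\tag{11}$$

**Theorem 3.** Consider any $\mu$-Gaussian or $\epsilon$-private algorithm with $m\ge2$ on the problems (10), and fix $p>0$. For Lebesgue-almost every $s\in\mathbb S$:

1. For all sufficiently large $k$,
$$\mathbb E\|x_2^k-\theta^*(s)\|^p\ge k^{-3p/d}\exp\Big(-\frac pd\,C_{d/(d+p)}\,k\Big).$$
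2. Almost surely, $\liminf_k k^{-1}\ln\|x_2^k-\theta^*(s)\|\ge-C_1/d$.

*Proof:* Let $\Lambda_k(s)$ be the likelihood ratio of the history after $k$ iterations under $s$, relative to $s=0$. Only the messages of agent 1 contribute to it. For $S\subseteq\mathbb S$ of volume $|S|>0$, define

$$N_k=\mathbb E_0\Big[\Big(\int_S\Lambda_k(s)^\alpha ds\Big)^{1/\alpha}\Big],\qquad N_0=|S|^{1/\alpha}.$$

Condition on the history and apply Lemma 2 with $\varpi(ds)$ proportional to $\Lambda_{k-1}(s)^\alpha ds$ on $S$. By induction,

$$N_k\ge N_0e^{(1-1/\alpha)C_\alpha k}\ \ \text{if }\alpha<1,\qquad N_k\le N_0e^{(1-1/\alpha)C_\alpha k}\ \ \text{if }\alpha>1.\tag{12}$$

For part 1, take $r=p/d$, $\alpha=1/(1+r)$ and $\tau=mn_1k^{-3/d}e^{-C_\alpha k/d}$. Let $k$ be large enough that $\tau<1$. Let $S=S_k$ be the set of $s$ for which the claimed inequality fails at time $k$, and suppose $|S|>0$.

Put $\phi(s)=\max\{\|\hat s^k-s\|,\tau\}$. By (11), $\mathbb E_s\phi(s)^p\le2\tau^p$ on $S$. Hölder's inequality gives

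$$\Big(\int_S\Lambda_k^\alpha\Big)^{1/\alpha}\le\Big(\int_S\Lambda_k\phi^p\Big)\Big(\int_S\phi^{-d}\Big)^r.$$

Since $|S|\le\omega_d$, the last integral is at most the corresponding integral over the unit ball about $\hat s^k$, which equals $\omega_d(1+d\ln(1/\tau))$. Taking expectations and using (12), we obtain

$$|S|^{1+r}e^{-rC_\alpha k}\le2\tau^p\,|S|\,\big[\omega_d(1+d\ln(1/\tau))\big]^r.$$

Hence $|S_k|=O(k\,\tau^de^{C_\alpha k})=O(k^{-2})$. By the Borel–Cantelli lemma, almost every $s$ lies in only finitely many $S_k$.

For part 2, take $S=\mathbb S$, $\alpha>1$, $\eta>0$ and $\tau=e^{-(C_\alpha+\eta)k/d}$. Hölder's inequality and (12) give

$$\int_{\mathbb S}\mathrm{Prob}_s(\|\hat s^k-s\|\le\tau)\,ds\le N_k(\omega_d\tau^d)^{1-1/\alpha}=O\big(e^{-(1-1/\alpha)\eta k}\big).$$

This is summable in $k$. So for almost every $s$, almost surely $\|\hat s^k-s\|>\tau$ for all large $k$. Apply (11), and let $\alpha\downarrow1$ and $\eta\downarrow0$ along sequences. ∎

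**Remark 2.** On (10), the noisy gradient of agent 1 in [1] is a known function of its state plus $-cs/n_1+\mathcal N(0,\sigma^2I_d)$. The whole run is thus a function of $k$ independent Gaussian observations of $s$ and of randomness independent of $s$. By the classical bound for a Gaussian mean and (11), its worst-case mean-square error is $\Omega(1/k)$, whatever the stepsizes and weights.

### 5.2 The optimal exponents

**Theorem 4.** Under Assumptions 1–3, and for either privacy requirement,

$$E_{\rm as}=\frac{C_1}d,\qquad E_p\le\frac pd\,C_{d/(d+p)}.$$

The second relation is an equality for $\mu$-Gaussian algorithms if $d\ge3p$, and for $\epsilon$-private algorithms if $d\ge4p$ and $\epsilon\le1$. In particular, for $\mu$-Gaussian algorithms,

$$E_{\rm as}=\frac{\mu^2}{4d}\quad(d\ge1),\qquad E_2=\frac{\mu^2}{2(d+2)}\quad(d\ge6).$$

*Proof:* Theorem 3 gives the upper bounds on both exponents.

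For the lower bounds, run Algorithm 2 with a unary encoding, as in [24]. An input is an index $x\in\{1,\dots,N\}$. The message has $N$ independent coordinates, with law $P_1$ at coordinate $x$ and law $P_0$ elsewhere. The input law $\pi$ is uniform.

We first check privacy. Given the history, an agent's data affect its new message only through $x$. In the Gaussian case, the message means for any two inputs are at distance at most $\mu$. In the pure case, the likelihood ratio of two inputs is $L(y_x)/L(y_{x'})\le e^\epsilon$. Definition 1 therefore holds.

Next we compute the quantities in (5). Suppose that $P_0$ and $P_1$ are positive on a finite set, as in the pure case with $0<u<1$. With $\alpha=d/(d+p)$ and expectations under $P_0^{\otimes N}$,

$$\beta=\mathbb E\Big[\Big(\frac1N\sum_xL(y_x)^\alpha\Big)^{1/\alpha}\Big],\qquad h(1/2)=\mathbb E\Big[\Big(\frac1N\sum_xL(y_x)^{1/2}\Big)\Big(\frac1N\sum_xL(y_x)\Big)^{1/2}\Big].$$

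By the law of large numbers and bounded convergence, these tend to $\chi(\alpha)^{1/\alpha}$ and $\chi(1/2)$ as $N\to\infty$.

In the Gaussian case, the receivers quantize each coordinate into finitely many intervals. As the partition is refined, the quantized values of $\chi(\alpha)$ and $\chi(1/2)$ converge to the Gaussian ones. This holds because Rényi divergence is the supremum of its values over finite partitions [25].

Theorem 2 now gives, for $p\le d$ and for each of our pairs $(P_0,P_1)$,

$$E_p\ge\min\Big\{-\frac1\alpha\ln\chi(\alpha),\;-\ln\chi(1/2)\Big\}.\tag{13}$$

In the Gaussian case, the two terms are $\mu^2p/(4(d+p))$ and $\mu^2/16$. The first equals $(p/d)C_\alpha$, and it is the minimum when $d\ge3p$.

In the pure case, choose $u$ to attain the maximum in (9). This $u$ lies in $(0,1)$, and the first term in (13) is again $(p/d)C_\alpha$. If $d\ge4p$, then $\alpha\ge4/5$. For $\epsilon\le1$, Lemma 3 in the Appendix then shows that this term is the minimum.

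Finally, Markov's inequality and the Borel–Cantelli lemma give $E_{\rm as}\ge E_p/p$ for every $p$. Fix the pair, divide (13) by $p$ and let $p\to0$. This yields $E_{\rm as}\ge\chi'(1)/d$. In the Gaussian case this is $C_1/d$, and in the pure case its maximum over $u$ is $C_1/d$. ∎

**Remark 3.** The privacy check did not use adjacency. Each iteration protects an agent's entire data set, and hence its gradient, at the stated level. Theorem 3 assumes protection of only one sample. The optimal exponents in Theorem 4 are therefore the same for the two notions.

**Remark 4.** Linear convergence alone needs only a scalar message. An agent can send $\pm\mu/2$ plus standard Gaussian noise, and the receivers can keep the sign. This channel has $\beta<1$ and $h(1/2)<1$, so Theorem 2 gives a positive exponent.

**Remark 5.** In the Gaussian case with $d<3p$, we determine $E_p$ only within a factor of two:

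$$\frac{\mu^2}{16}\le E_p\le\min\Big\{\frac{\mu^2p}{4(d+p)},\;\frac{\mu^2}8\Big\}.$$

The left inequality follows from the case $p=d/3$ and (8). For the bound $\mu^2/8$, the composition theorem of [26] says that two adjacent data sets are no easier to distinguish after $k$ iterations than $\mathcal N(0,1)$ and $\mathcal N(\mu\sqrt k,1)$. Every test between two of the problems (10) thus errs, on one of them, with probability at least $e^{-\mu^2k/8-o(k)}$. In particular, equality in Theorem 4 fails for $p>d$, so some restriction on the dimension is necessary.

**Remark 6.** The same composition bound applies to our algorithm and to that of [1], and it grows without limit. Theorem 4 quantifies how much a per-iteration guarantee permits. On (10), an eavesdropper who knows the other samples recovers $s$ from our algorithm exponentially fast, and the proof of Theorem 3 limits the speed of any such recovery.

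## 6 Conclusions

When a nondegenerate local minimizer exists, per-iteration differential privacy allows linear convergence in decentralized nonconvex optimization. For Gaussian and purely private messages, we have found the optimal almost-sure exponent in every dimension. We have also found the optimal mean-square exponent for $d\ge6$ in the Gaussian case, and for $d\ge8$ and $\epsilon\le1$ in the pure case. These exponents depend only on the dimension and the privacy level. The remaining moment exponents, degenerate minima and efficient control of the transient are left open.

## Appendix A

**Lemma 3.** If $0<\epsilon\le1$, $0<u<1$ and $4/5\le\alpha<1$, then $\chi_u(1/2)\le\chi_u(\alpha)^{1/\alpha}$.

*Proof:* The function $\Psi=-\ln\chi_u$ vanishes at 0 and 1. Put $u_t=ue^{t\epsilon}/(1-u+ue^{t\epsilon})$. Then

$$v(t):=-\Psi''(t)=\epsilon^2u_t(1-u_t)>0,\qquad|(\ln v)'(t)|=\epsilon|1-2u_t|\le1.$$

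By concavity, $\Psi(\alpha)/\alpha$ is nonincreasing. It therefore suffices to show that $\Psi(1/2)\ge\frac54\Psi(4/5)$.

We have $\Psi(\lambda)=\int_0^1\min(\lambda,t)\,(1-\max(\lambda,t))\,v(t)\,dt$. Hence

$$\Psi(1/2)-\tfrac54\Psi(4/5)=\int_0^1g(t)v(t)\,dt,$$

where $g$ is piecewise linear through $(0,0)$, $(\frac12,\frac18)$, $(\frac23,0)$, $(\frac45,-\frac1{10})$ and $(1,0)$. The positive part of $g$ has area $1/24$ and centroid $7/18$. Its negative part has area $1/60$.

On $[0,2/3]$ we have $v(t)\ge v(2/3)e^{t-2/3}\ge v(2/3)(t+1/3)$. On $[2/3,1]$ we have $v(t)\le v(2/3)e^{1/3}$. The integral is thus at least

$$v(2/3)\Big(\frac1{24}\cdot\frac{13}{18}-\frac{e^{1/3}}{60}\Big)>0.\qquad∎$$
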